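# THE NUMBER OF POINT CONTROLS NEEDED BY THE LINEARISED CAHN–HILLIARD SYSTEM AT FINITELY MANY OBSERVATION POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many Dirac actuators, placed in advance, are needed to steer the planar linearised Cahn–Hilliard system to prescribed values at any $k$ other points. A recent theorem of Dharmatti and Greeshma K asserts that one actuator, placed anywhere, is enough. We show that in their setting no fixed number is enough. For every smooth bounded domain, every time and every set of $m$ actuators, we construct a smooth time-dependent coefficient and $2m$ observation points at which approximate controllability fails. Conversely, $O(k)$ suitably placed actuators, and $2k+1$ if the domain is convex, control every set of $k$ other points for every bounded coefficient. We then take a constant coefficient on a rectangle whose squared side ratio is rational. There the best $m$ actuators first fail at $4^m m!\,e^{O(\log^2 m)}$ points, so the number of actuators needed is asymptotic to $\log k/\log\log k$.

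## Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded domain, let $T>0$ and put $Q=\Omega\times(0,T)$. Given a set of actuators $Y=\{y_1,\dots,y_m\}\subset\Omega$, consider the linearised Cahn–Hilliard system

$$
\begin{aligned}
\psi'+\Delta^2\psi-\Delta(a\psi)&=\sum_{j=1}^m U_j(t)\delta_{y_j}&&\text{in }Q,\\
\partial_{\mathbf n}\psi=\partial_{\mathbf n}\Delta\psi&=0&&\text{on }\partial\Omega\times(0,T),\\
\psi(0)&=\psi_0&&\text{in }\Omega.
\end{aligned}\tag{1.1}
$$

Here $a\in L^\infty(Q)$, $\psi_0\in L^2(\Omega)$ and $U_j\in L^r(0,T)$ with $r>2$. For the quadratic potential $F(s)=\frac12(1-s^2)$, the Cahn–Hilliard equation itself is (1.1) with $a=-1$.

Let $X=\{x_1,\dots,x_k\}\subset\Omega\setminus Y$ be a set of observation points. We say that $Y$ *controls* $X$ if, for all $\omega\in\mathbb R^k$ and $\epsilon>0$, some choice of the $U_j$ gives

$$\sum_{i=1}^k(\psi(x_i,T)-\omega_i)^2\le\epsilon .$$

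Actuators are usually installed once, while the points of interest may change. We therefore ask how large $Y$ must be to control every such set of $k$ points.

Our work is motivated by Dharmatti and Greeshma K [5], who studied this notion by the variational method of [6, 9]. After treating distributed controls, they shrink the control region to a point. Their Theorem 3.5 asserts that, in a smooth domain, every $Y$ controls every $X$. Some restriction is needed: if $\Omega$ and $a$ have a mirror symmetry, actuators on the axis act identically at two mirror points. One might hope to repair the statement by avoiding symmetry, or by using a few more actuators. We show that neither works, and find the order of the number of actuators required.

For the whole state, obstructions to pointwise control are classical. See [7, 12] for the heat equation on an interval. On the square, unbounded eigenvalue multiplicities defeat every finite set of actuators; see [3, Section 3.4] and [10, Proposition 3.2]. The obstruction there is an eigenfunction. Here it must be a finitely supported measure, which has to satisfy a condition at every eigenvalue simultaneously.

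Agranovsky and Quinto described the stationary sets of waves with finitely supported data in $\mathbb R^n$ [1], and the stationary hypersurfaces in crystallographic domains [2]. Our question goes in the opposite direction: a finite stationary set is prescribed, and we seek the smallest support. The closest quantitative analogue that we know is in discrete tomography. Matoušek, Přívětivý and Škovroň [13] placed the corresponding threshold for X-rays in $m$ directions between $2^{cm/\log m}$ and $2^{m-1}$.

We consider two problems. In the first, $\Omega$ is smooth and the coefficient is arbitrary, as in [5]. Let $M(k)$ be the least size of a set $Y$ that controls every $k$-point set for every $a\in L^\infty(Q)$. Theorem 2.5 gives

$$\frac k2<M(k)\le J(2k+1),$$

where $J$ depends only on $\Omega$, and $J=1$ for convex domains. The lower bound uses only smooth coefficients. We do not determine the best constants.

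In the second problem, $a$ is constant and $\Omega$ is a rectangle with rational squared side ratio, such as a square. Again every finite $Y$ fails, but far more observation points may be needed. Theorem 3.5 shows that the threshold for the best $m$ actuators is $4^m m!\,e^{O(\log^2m)}$. For example, almost every set of ten actuators controls all sets of up to $3\cdot10^8$ points.

The main difficulties are the following.

- We construct an adjoint solution first and read off the coefficient as a quotient, as in counterexamples to unique continuation such as [14]. The fourth-order kernel oscillates, so all errors must be moved to a region where the denominator has a sign.
- The upper bound for $M(k)$ needs the leading term of an exponentially small kernel when $a$ is merely bounded.
- On a rectangle, the observation points may depend arithmetically on the actuators in any way. We use a theorem of Laurent [11] to reduce the spectral conditions to polynomial identities. We count their terms by an induction modelled on that of Draisma, Kahle and Wiersig [8].

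Section 2 treats variable coefficients, and Section 3 treats rectangles.

**Preliminaries:** Throughout, $\Omega$ is smooth or a rectangle, and $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega)$. Let $A=-\Delta$ with Neumann conditions and $S(t)=e^{-tA^2}$. The spectral theorem, Agmon's inequality and duality give $\|AS(t)\|_{L^2\to L^2}\le Ct^{-1/2}$ and

$$\|A^jS(t)\|_{L^2\to C(\bar\Omega)}+\|A^jS(t)\|_{\mathcal M(\Omega)\to L^2}\le Ct^{-(1+2j)/4},\qquad j=0,1,\quad 0<t\le T. \tag{1.2}$$

The transposition solution of (1.1) is the solution of the Volterra equation

$$\psi(t)=S(t)\psi_0-\int_0^tAS(t-t')(a\psi)(t')\,dt'+\sum_j\int_0^tU_j(t')S(t-t')\delta_{y_j}\,dt'.$$

By (1.2) and $r>2$, it is continuous on $\bar\Omega\times(0,T]$.

We write the adjoint system in the reversed time $s=T-t$, with $b(\cdot,s)=a(\cdot,T-s)$:

$$\partial_s\xi+\Delta^2\xi=b\,\Delta\xi,\qquad \partial_{\mathbf n}\xi=\partial_{\mathbf n}\Delta\xi=0,\qquad \xi(0)=f=\sum_if_i\delta_{x_i}. \tag{1.3}$$

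Its solution $\xi_f$ is the unique function with $\sup_s s^{3/4}\|A\xi(s)\|<\infty$ such that

$$\xi(s)=S(s)f-\int_0^sS(s-s')(bA\xi)(s')\,ds'. \tag{1.4}$$

It is continuous for $s>0$ and satisfies $|\xi_f|\le Cs^{-1/2}$. Comparing the two Volterra series term by term gives

$$\sum_if_i\psi(x_i,T)=(\psi_0,\xi_f(T))+\sum_j\int_0^TU_j(t)\,\xi_f(y_j,T-t)\,dt. \tag{1.5}$$

Call $f$ *invisible* if $\xi_f=0$ on $Y\times(0,T]$. The reachable vectors $(\psi(x_i,T))_i$ form an affine subspace of $\mathbb R^k$, so approximate and exact controllability at $X$ coincide. By (1.5), *$Y$ controls $X$ if and only if $X$ carries no nonzero invisible measure.*

## 2. The controllability problem with a variable coefficient

**Problem statement:** Let $\Omega$ be smooth. We seek the order of $M(k)$, the least number of actuators that control every $k$-point set for every $a\in L^\infty(Q)$.

### 2.1 An invisible solution of the adjoint problem

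Put $L=\partial_s+\Delta^2$. Its fundamental solution in $\mathbb R^2$ is $\Gamma_s(x)=s^{-1/2}\Gamma_1(s^{-1/4}x)$, where $\Gamma_1$ is the radial Schwartz function with Fourier transform $e^{-|\zeta|^4}$. Note that $\Delta\Gamma_1(0)<0$. We first add a source that keeps the Laplacian negative near the pole for all time.

**Lemma 2.1.** *There are $\delta,c\in(0,1)$ and a smooth function $G(x,s)$, radial in $x$, supported in $\{|x|\le\delta,\ s\ge1\}$ and bounded by $Ce^s$, such that*

$$\Phi(s)=\Gamma_s+\int_0^s\Gamma_{s-s'}*G(s')\,ds'$$

*satisfies $-\Delta\Phi(x,s)\ge ce^s$ whenever $s>0$ and $|x|\le\delta\min(s,1)^{1/4}$.*

*Proof.* Fix $c_0\in(0,1)$ such that $-\Delta\Gamma_s(x)\ge c_0/s$ for $|x|\le c_0s^{1/4}$. Let $g=\delta^{-2}g_1(\cdot/\delta)$, where $g_1\geq0$ is smooth, radial, of unit mass and supported in the unit disc. Put $H_s=-\Delta\Gamma_s*g$ and $s_0=(2\delta/c_0)^4$.

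For $|x|\le\delta$ and $s\ge s_0$ we have $H_s(x)\ge c_0/s$. Also $|H_s|\le\|\Gamma_1\|_{L^1}\|\Delta g\|_\infty\le C\delta^{-4}$. Hence $\int_0^{s_0}|H_s|\,ds\le C_1$, with $C_1$ independent of $\delta$. Choose $\delta$ so small that $c_0e^{-1}\log(1/s_0)\ge C_1+1$.

Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $0$ for $s\le1$ and to $1$ for $s\ge2$. Take $G=\alpha\vartheta(s)e^sg(x)$ with $\alpha=c_0/(6C_1e^3)$. In the region of the statement, $-\Delta\Phi\ge c_0$ for $s\le1$, and $-\Delta\Phi\ge c_0/3-C_1\alpha e^3=c_0/6$ for $1\le s\le3$. For $s\ge3$,

$$-\Delta\Phi\ge\alpha e^s\Big(\int_{s_0}^1e^{-s'}\frac{c_0}{s'}\,ds'-C_1\Big)\ge\alpha e^s.\qquad\square$$

**Theorem 2.2 (Failure for every set of actuators).** *Let $T>0$ and $Y=\{y_1,\dots,y_m\}\subset\Omega$. Let $d>0$ be such that the discs $D_j=B(y_j,4d)$ have disjoint closures contained in $\Omega$, and put $x_j^\pm=y_j\pm(d,0)$. There is $a\in C^\infty(\bar Q)$, vanishing outside $\bigcup_jD_j$, for which*

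$$\sum_{j=1}^m\big(\psi(x_j^+,T)-\psi(x_j^-,T)\big)$$

*does not depend on the controls. In particular, $Y$ does not control these $2m$ points.*

*Proof.* We make $f=\sum_j(\delta_{x_j^+}-\delta_{x_j^-})$ invisible. Let $\Pi_j$ denote averaging over circles centred at $y_j$, acting on functions in $D_j$. It commutes with $L$. Call a smooth function *flat* if each of its derivatives is $O(s^N)$ as $s\to0$, uniformly in $x$, for every $N$. Let $\lambda\ge\max(1,(2/d)^4)$ be a large parameter. The constants $C$ below do not depend on it.

*Step 1: an approximate solution.* Put $\Phi^\lambda(x,s)=\lambda^{1/2}\Phi(\lambda^{1/4}x,\lambda s)$, which equals $\Gamma_s$ for $s\le1/\lambda$. By Lemma 2.1,

$$-\Delta\Phi^\lambda\ge c\lambda e^{\lambda s}\quad\text{on }Z=\{(x,s):|x|\le\delta\min(s,1/\lambda)^{1/4}\}. \tag{2.1}$$

The source $L\Phi^\lambda$ is supported in $Z$, and its $L^1(\mathbb R^2)$ norm is at most $C\lambda e^{\lambda s}$. Duhamel's formula therefore bounds every spatial derivative of $\Phi^\lambda$ by $Ce^{\lambda s}$ on $|x|\ge d$.

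Take $\eta_j\in C_c^\infty(D_j)$, radial about $y_j$ and equal to $1$ on $B(y_j,3d)$. Set

$$\xi_0=\sum_j\eta_j\big(\Phi^\lambda(x-x_j^+,s)-\Phi^\lambda(x-x_j^-,s)\big).$$

Then $\xi_0(y_j,s)=0$ and $L\xi_0=g_0+h_0$. Here $g_0$ vanishes for $s\le1/\lambda$ and is supported in the union $Z^*$ of the translates of $Z$ by the points $x_j^\pm$. The term $h_0$ comes from the cutoffs. It is smooth and flat, $|h_0|\le Ce^{\lambda s}$, and $\Pi_jh_0=0$ by oddness.

*Step 2: sources with zero circular means.* Let $\mathcal H$ be the Banach space of all $h\in L^\infty(0,T;L^2(\Omega))$ with $\Pi_jh=0$ for every $j$, normed by $[h]=\operatorname{ess\,sup}_se^{-\lambda s}\|h(s)\|$. For $h\in\mathcal H$ put

$$\zeta(s)=\int_0^sS(s-s')h(s')\,ds',\qquad u_j=\Pi_j\zeta.$$

By (1.2),

$$\|\zeta(s)\|+\|\Delta\zeta(s)\|_\infty\le Ce^{\lambda s}[h]. \tag{2.2}$$

Since $Lu_j=0$ in $D_j$ and $u_j(0)=0$,

$$\eta_ju_j(s)=\int_0^s\Gamma_{s-s'}*[\Delta^2,\eta_j]u_j(s')\,ds'.$$

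Evaluate this in $B(y_j,2d)$ and move all derivatives off $u_j$. The kernel is then used only at distances at least $d$, where its derivatives are $O((s-s')^N)$ for every $N$. With $\sigma(s)=(\lambda+1/s)^{-1/4}$ we have

$$\int_0^s(s-s')^Ne^{\lambda s'}\,ds'\le C_N\min(s,1/\lambda)^{N+1}e^{\lambda s}\le C_N\sigma^{4N+4}e^{\lambda s}.$$

Thus $u_j$ is smooth in $B(y_j,2d)\times[0,T]$, and there, for all $\beta$ and $N$,

$$|\partial_{x,s}^\beta u_j|\le C_{\beta,N}\,\sigma^Ne^{\lambda s}[h]. \tag{2.3}$$

*Step 3: moving the error into $Z^*$.* Let $\chi$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$. Let $w\in C_c^\infty(-1,1)$ have integral $1$. Put $\ell=\delta\sigma(s)/2$. In polar coordinates $(\varrho,\theta)$ about $y_j$, with $|\theta|\le\pi$, define

$$\chi_j=\chi\Big(\frac{\varrho-d}{\ell}\Big),\qquad w_j=\frac{2\pi d}{\ell}\,w\Big(\frac{\theta d}{\ell}\Big),\qquad q_j=L(\chi_ju_j).$$

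The function $q_j$ is radial and supported in $|\varrho-d|\le\ell$, and $w_j$ has circular mean $1$. Hence

$$\mathcal Kh=\sum_j(1-w_j)q_j$$

defines a linear map of $\mathcal H$ into itself. On the support of $w_jq_j$ we have $|x-x_j^+|\le2\ell$, so this support lies in $Z^*$.

Since $|\sigma'|\le\sigma^{-3}$, the coefficients of $[L,\chi_j]$ are $O(\sigma^{-4})$. Also $w_j=O(\sigma^{-1})$. By (2.3) with $N=6$, we obtain $[\mathcal Kh]\le C\lambda^{-1/4}[h]$. For large $\lambda$, the equation

$$h=-h_0+\mathcal Kh$$

therefore has a solution with $[h]\le C$. The derivatives of $\chi_j$ and $w_j$ on the annulus grow at most like powers of $1/s$. So (2.3) shows that $q_j$, $w_jq_j$ and $h$ are smooth and flat. As $h$ vanishes near $\partial\Omega$, the function $\zeta$ is smooth on $\bar Q$ and flat.

*Step 4: the coefficient.* Set $\xi=\xi_0+\zeta-\sum_j\chi_ju_j$. Since $u_j(y_j,s)=\zeta(y_j,s)$, we have $\xi(y_j,s)=0$. Moreover

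$$L\xi=g_0+h_0+h-\sum_jq_j=g_0-\sum_jw_jq_j,$$

which is flat and supported in $Z^*$. By (2.1)–(2.3), $|\Delta\xi|\ge(c\lambda-C)e^{\lambda s}\ge1$ on $Z^*$ once $\lambda$ is large.

Define $b=L\xi/\Delta\xi$ on $Z^*$, and $b=0$ elsewhere. This function is smooth for $s>0$. It is flat because the derivatives of $\Delta\xi$ grow at most like powers of $1/s$. Hence $b\in C^\infty(\bar Q)$.

Finally, $\xi$ solves (1.3) classically for $s>0$, $s^{3/4}\|\Delta\xi(s)\|$ is bounded, and $\xi(s)\rightharpoonup f$ as measures when $s\to0$. So $\xi=\xi_f$, and (1.5) completes the proof. $\square$

**Remark 2.3.** The proof of [5, Theorem 3.5] uses coercivity of a dual functional, uniformly as the control disc shrinks to a point $y$. The quadratic term of that functional is half the squared mean of $|\xi_f|$ over the control region. It tends to zero when $f$ is invisible from $y$, so the uniformity fails. Our examples do not concern the results of [5] on distributed controls.

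### 2.2 The nearest observation point is visible

In Theorem 2.2 each actuator has two nearest observation points. We now show that, in a convex domain, such ties are necessary. The proof uses Davies' exponential weights, as in [4].

**Proposition 2.4.** *Let $a\in L^\infty(Q)$, let $f=\sum_if_i\delta_{x_i}$ with $f_1\ne0$, and let $y\in\Omega$. Put $d_i=|x_i-y|$. Suppose that $0<d_1<d_i$ for all $i>1$, and that the segment $[x_1,y]$ lies in $\Omega$. Then $\xi_f(y,\cdot)\not\equiv0$.*

*Proof.* Let $\tau\to\infty$. We evaluate $\xi_f(y,\cdot)$ at $s_*=d_1/(32\tau^3)$. For $\mu\in\mathbb R$ put $\kappa=\tau+i\mu$ and $R_\kappa=(A+\kappa^2)^{-1}$. For a $1$-Lipschitz function $\phi$ write $\|u\|_\phi=\|e^{(\tau-1)\phi}u\|$. All estimates below are uniform in $\mu$.

*Step 1: the resolvent.* Test $(A+\kappa^2)u=g$ with $\bar\kappa e^{2(\tau-1)\phi}\bar u$ and take real parts. This gives

$$\tau\big(\|\nabla u\|_\phi^2+|\kappa|^2\|u\|_\phi^2\big)-2(\tau-1)|\kappa|\,\|\nabla u\|_\phi\|u\|_\phi\le|\kappa|\,\|g\|_\phi\|u\|_\phi,$$

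and hence

$$\|R_\kappa g\|_\phi\le|\kappa|^{-1}\|g\|_\phi. \tag{2.4}$$

The free Green function with pole $x\in\Omega$ is $E_\kappa(p)=K_0(\kappa|p-x|)/2\pi$, where $K_0$ is the modified Bessel function. If $\eta\in C_c^\infty(\Omega)$ equals $1$ near $x$, then

$$R_\kappa\delta_x=\eta E_\kappa+R_\kappa[\Delta,\eta]E_\kappa. \tag{2.5}$$

The standard Bessel estimates give

$$|E_\kappa(p)|\le C|\kappa|^{-1/2}|p-x|^{-1/2}e^{-\tau|p-x|},\qquad |[\Delta,\eta]E_\kappa(p)|\le C|\kappa|^{1/2}e^{-\tau|p-x|}.$$

If $\phi(x)=0$, it follows that

$$\|R_\kappa\delta_x\|_\phi\le C|\kappa|^{-1/2}\Big(\int_\Omega\frac{e^{2(\tau-1)(\phi(p)-|p-x|)}}{|p-x|}\,dp\Big)^{1/2}. \tag{2.6}$$

The integral is bounded. When $\phi$ is affine, it tends to zero by dominated convergence.

The value at $y$ of the last term in (2.5) is $\int_\Omega(R_\kappa\delta_y)[\Delta,\eta]E_\kappa$. By (2.6), with pole $y$ and $\phi=|\cdot-y|$, its modulus is at most

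$$C\max_{p\in\operatorname{supp}\nabla\eta}e^{-\tau(|p-x|+|p-y|)}.$$

For $x=x_1$, choose $\eta=1$ near $[x_1,y]$. Then, for some $d'>d_1$,

$$(R_\kappa f)(y)=f_1(8\pi\kappa d_1)^{-1/2}e^{-\kappa d_1}\big(1+O(1/\tau)\big)+O(e^{-\tau d'}). \tag{2.7}$$

*Step 2: the main term.* Cauchy's formula and the spectral theorem give

$$A^jS(s)=\frac1\pi\int_{\mathbb R}(-\kappa^2)^je^{-s\kappa^4}\kappa R_\kappa\,d\mu,\qquad j=0,1. \tag{2.8}$$

We have $\operatorname{Re}\kappa^4=(\mu^2-3\tau^2)^2-8\tau^4$. Splitting the integral at $|\mu|=2\tau$ gives, for $q\ge0$,

$$\int_{\mathbb R}|\kappa|^q|e^{-s\kappa^4}|\,d\mu\le C_qe^{8\tau^4s}\big(\tau^{q-1}s^{-1/2}+s^{-(q+1)/4}\big). \tag{2.9}$$

Insert (2.7) in (2.8) with $s=s_*$, and note that $8\tau^4s_*=\tau d_1/4$. With $z=1+iu=\kappa/\tau$, the first term of (2.7) contributes a positive constant times

$$f_1\tau^{3/2}\int_{\mathbb R}z^{1/2}e^{-\tau d_1(z+z^4/32)}\big(1+O(1/\tau)\big)\,du.$$

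The real part of $z+z^4/32$ is $3/4+(u^2-3)^2/32$. Its minima $z=1\pm i\sqrt3$ are nondegenerate saddle points, with critical values $3z/4$. Laplace's method, together with (2.9) for the second term of (2.7), yields

$$(S(s_*)f)(y)=\tau e^{-3\tau d_1/4}\Big(c_1f_1\cos\big(\tfrac{3\sqrt3}4d_1\tau+\theta_1\big)+o(1)\Big), \tag{2.10}$$

with constants $c_1>0$ and $\theta_1\in\mathbb R$.

*Step 3: the coefficient.* Fix $i$ and take $\phi(p)=(p-x_i)\cdot(y-x_i)/d_i$. For $0<s\le s_*$, the estimates (2.4), (2.6), (2.8) and (2.9) give

$$
\begin{aligned}
\|AS(s)g\|_\phi&\le C\tau^{1/4}s^{-3/4}e^{8\tau^4s}\|g\|_\phi,\\
\|AS(s)\delta_{x_i}\|_\phi&\le o(1)\,\tau^{3/8}s^{-7/8}e^{8\tau^4s},\\
\|S(s)\delta_y\|_{d_i-\phi}&\le C\tau^{-1/2}s^{-1/2}e^{8\tau^4s}.
\end{aligned}
$$

Here we used $q=2$, $5/2$ and $1$ respectively, and $|\kappa|^{1/2}\le\tau^{-1/2}|\kappa|$ in the last line.

Let $v=A\xi_{\delta_{x_i}}$. Applying $A$ to (1.4) gives a Volterra equation for $v$. In the norm $\sup_{s\le s_*}s^{7/8}e^{-8\tau^4s}\|v(s)\|_\phi$, its integral operator has norm at most $C\tau^{1/4}s_*^{1/4}=O(\tau^{-1/2})$. Hence this norm of $v$ is $o(\tau^{3/8})$, and

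$$\Big|\int_0^{s_*}\big(S(s_*-s)\delta_y,\,bv(s)\big)\,ds\Big|\le o(1)\,\tau^{-1/8}s_*^{-3/8}e^{8\tau^4s_*-(\tau-1)d_i}=o\big(\tau e^{-3\tau d_1/4}\big).$$

Summing over $i$ in (1.4), we see that $\xi_f(y,s_*)$ also has the expansion (2.10). It is nonzero for large $\tau$ at which the cosine equals $1$. $\square$

### 2.3 The number of actuators

**Theorem 2.5.** *Let $\Omega\subset\mathbb R^2$ be a smooth bounded domain. There is $J=J(\Omega)$ such that, for all $T>0$ and $k\ge1$,*

$$k/2<M(k)\le J(2k+1).$$

*If $\Omega$ is convex, almost every set $Y$ of $2k+1$ actuators controls every $k$-point subset of $\Omega\setminus Y$, for every $a\in L^\infty(Q)$.*

*Proof.* The lower bound follows from Theorem 2.2, since adding observation points cannot restore controllability.

Call $(y_1,\dots,y_m)$ *exceptional* if there are $k$ distinct points such that each $y_j$ lies on the perpendicular bisector of two of them. The exceptional tuples form a finite union of smooth images of open subsets of $\mathbb R^{2k+m}$. For $m=2k+1$ they are therefore a null set in $\mathbb R^{2m}$. If the tuple is not exceptional and $f\neq0$ has at most $k$ atoms, some $y_j$ has a unique nearest atom. Proposition 2.4 now settles the convex case.

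In general, each $p\in\bar\Omega$ admits $\rho>0$ and an open disc $V\subset\Omega\cap B(p,2\rho/3)$ such that $\Omega\cap B(y,\rho)$ is star-shaped about $y$ for every $y\in V$. This is clear for $p\in\Omega$. For $p\in\partial\Omega$, write the boundary near $p=0$ as a graph of slope at most $1/10$, with $\Omega$ above it. Take $\rho$ small and $V=B((0,\rho/2),\rho/100)$. A segment from $y\in V$ to a point of $\Omega\cap B(y,\rho)$ either stays at height at least $\rho/4$, or descends more steeply than the graph. In both cases it stays in $\Omega$.

Cover $\bar\Omega$ by $J$ of the discs $B(p,\rho/3)$, and place a non-exceptional $(2k+1)$-tuple in each corresponding $V$. If $f$ has an atom in $B(p,\rho/3)$, some actuator in $V$ has a unique nearest atom, at distance less than $\rho$. Proposition 2.4 applies again. $\square$

## 3. The controllability problem with a constant coefficient

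**Problem statement:** Let $\Omega=(0,\pi\ell_1)\times(0,\pi\ell_2)$ and let $a$ be a real constant. Denote by $k(Y)$ the least size of a set that $Y$ does not control, and put $k_m=\sup_{|Y|=m}k(Y)$. We seek the growth of $k_m$ and of the required number of actuators,

$$M_0(k)=\min\{m:k_m>k\}.$$

### 3.1 The adjoint problem

Identify $\mathbb R^2$ with $\mathbb C$, and put $\langle n,x\rangle=\operatorname{Re}(n\bar x)$ and $\Lambda=\ell_1^{-1}\mathbb Z+i\ell_2^{-1}\mathbb Z$. For $n\in\mathbb C$ define

$$\varphi_n(x)=\tfrac14\big(e^{i\langle n,x\rangle}+e^{-i\langle n,x\rangle}+e^{i\langle n,\bar x\rangle}+e^{-i\langle n,\bar x\rangle}\big),\qquad \hat f(n)=\int\varphi_n\,df.$$

Both are unchanged when $n$ is replaced by $-n$ or $\bar n$. The $\varphi_n$ with $n\in\Lambda$ are the Neumann eigenfunctions, and

$$\xi_f(y,s)=\frac1{|\Omega|}\sum_Re^{-s(R^4+aR^2)}\Sigma_R(y),\qquad \Sigma_R(y)=\sum_{n\in\Lambda,\ |n|=R}\hat f(n)\varphi_n(y).$$

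Consider the condition

$$\Sigma_R(y_j)=0,\qquad 1\le j\le m. \tag{3.1}$$

If (3.1) holds for all $R$, then $f$ is invisible. Conversely, if $f$ is invisible, then (3.1) holds whenever $R^2>|a|$. This follows from analyticity in $s$ and uniqueness for Dirichlet series, since such an $R$ shares its exponent with no other radius. Also, if $f\ne0$, then $\hat f(n)\ne0$ for arbitrarily large $n\in\Lambda$, as otherwise $f$ would be smooth.

Call $Y$ *independent* if $1$ and the $2m$ numbers $\operatorname{Re}y_j/(\pi\ell_1)$, $\operatorname{Im}y_j/(\pi\ell_2)$ are linearly independent over $\mathbb Q$. Almost every $Y$ is independent.

If $\ell_1^2/\ell_2^2$ is irrational, the spectrum is simple and no eigenfunction vanishes at an independent point. So $M_0(k)=1$, by the classical argument. From now on we assume that **$\ell_1^2/\ell_2^2$ is rational**.

A dilation preserves independence and only rescales $R$ in (3.1). We may therefore take

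$$\Lambda=q\mathbb Z+\beta\mathbb Z,\qquad\beta=i\sqrt D,$$

where $q$ and $D$ are positive integers and $q$ divides $D$. Then $\Lambda$ is an ideal of $\mathbb Z[\beta]$. It has finite index in the ring of integers $\mathcal O$ of $\mathbb K=\mathbb Q(\beta)$.

### 3.2 Construction of an invisible measure

**Proposition 3.1.** *Every set $Y$ of $m$ actuators satisfies $k(Y)\le4^m(m+1)!\,e^{C\log^2(m+1)}$, where $C$ depends only on $D$.*

*Proof.* Let $t=\lceil\log_2(m+1)\rceil$ and $\alpha_\nu=3^\nu D+\beta$ for $1\le\nu\le t$. The argument of $\alpha_\nu$ lies between $\frac12 3^{-\nu}D^{-1/2}$ and $3^{-\nu}D^{-1/2}$, so it exceeds the sum of all the later arguments. The $2^t$ products with one factor from each pair $\{\alpha_\nu,\bar\alpha_\nu\}$ thus have distinct arguments in $(-\frac12,\frac12)$. Choose $m+1$ of them, $\gamma_0,\dots,\gamma_m$. They have a common norm $|\gamma_l|^2=I\le e^{C\log^2(m+1)}$.

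Let $\rho\le m$ be the largest rank, over $n\in\Lambda$, of the $m\times(m+1)$ matrix $(\varphi_{\gamma_ln}(y_j))_{j,l}$. Choose a $\rho\times(\rho+1)$ submatrix that has rank $\rho$ for some $n$. Let $c_l(n)$ be its signed maximal minors, with $c_l=0$ for the other columns. Then

$$\sum_{l=0}^mc_l(n)\varphi_{\gamma_ln}(y_j)=0,\qquad n\in\Lambda,\quad1\le j\le m. \tag{3.2}$$

The $c_l$ are not all identically zero. Each is a real combination of at most $4^mm!$ characters $n\mapsto e^{i\langle n,v\rangle}$.

For $z\in\mathbb C$ define $h_l$ on $\Lambda$ by $h_l(\gamma_ln)=c_l(n)e^{i\langle n,z\rangle}$, and $h_l=0$ outside $\gamma_l\Lambda$. The indicator of $\gamma_l\Lambda$ is the average of $I$ characters of $\Lambda$. Hence

$$h_l(n)=\sum_{v\in V_l}f_{l,v}\,e^{i\langle n,\,v+z/\bar\gamma_l\rangle},\qquad|V_l|\le4^mm!\,I.$$

Here the coefficients $f_{l,v}$ are real and nonzero, and the points of $V_l$ are distinct modulo $\Lambda^*=2\pi\ell_1\mathbb Z+2\pi i\ell_2\mathbb Z$. The sets $V_l$ do not depend on $z$ and are not all empty.

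Fold each point $v+z/\bar\gamma_l$ to a point $x_{l,v}\in\bar\Omega$, using translations by $\Lambda^*$ and the four maps $\varsigma(x)=\pm x,\pm\bar x$. This preserves every $\varphi_n$ with $n\in\Lambda$. The real-linear map $z\mapsto z/\bar\gamma_l-\varsigma(z/\bar\gamma_{l'})$ is nonzero unless $l=l'$ and $\varsigma$ is the identity. So, for almost every $z$, the points $x_{l,v}$ are distinct and lie in $\Omega\setminus Y$.

For such a $z$, the measure $f=\sum f_{l,v}\delta_{x_{l,v}}$ is nonzero and has at most $4^m(m+1)!\,I$ atoms. Its coefficient $\hat f(n)$ is the average of $\sum_lh_l$ over $\pm n,\pm\bar n$. By (3.2), for every $R$,

$$\Sigma_R(y_j)=\sum_{|n|=R}\sum_lh_l(n)\varphi_n(y_j)=\sum_{|n|=R/\sqrt I}e^{i\langle n,z\rangle}\sum_lc_l(n)\varphi_{\gamma_ln}(y_j)=0.\qquad\square$$

### 3.3 The size of an invisible measure

We show that neither $4^m$ nor $m!$ can be avoided. For a finite set $\mathcal C\subset\mathbb C^2$, a *column* is a nonempty fibre of the first coordinate and a *row* is a nonempty fibre of the second. Fix $\varrho>0$, and call $c,c'\in\mathcal C$ *linked* if $|c_1-c_1'|=|c_2-c_2'|=\varrho$.

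**Lemma 3.2.** *Let $\mathcal C$ be finite and nonempty. Suppose that each $c\in\mathcal C$, with $u$ other points in its row and $v$ other points in its column, is linked to points in at least $2m-2u$ columns and in at least $2m-2v$ rows. Then $|\mathcal C|\ge\max(2m+1,4m-16)$.*

*Proof.* Points linked to $c$ lie outside its row and column. Hence $|\mathcal C|\ge1+u+v+2m-2\min(u,v)\ge2m+1$.

For the second bound we may assume $m\geq5$. The number of rows is at least $\max(v+1,2m-2v)\ge(2m+2)/3$. If every row has at least six points, we are done. Otherwise some $c$ has $u\le4$, and is linked to a set $\mathcal U$ of $2m-8$ points in distinct columns. If each of these columns has a second point, then $|\mathcal C|\ge4m-16$.

If not, some $\tilde c\in\mathcal U$ is alone in its column, so it is linked to at least $2m$ points. At most two of them lie in $\mathcal U$, since the circles of radius $\varrho$ about $c_1$ and $\tilde c_1$ meet at most twice. Thus $|\mathcal C|\ge4m-10$. $\square$

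For an abelian group $H$, the group algebra $\mathbb C[H]$ consists of finite sums of terms $\alpha[v]$, with $[v][v']=[v+v']$. It is an integral domain when $H$ is torsion-free. Put

$$\nu_0=1,\qquad\nu_m=\prod_{j=1}^m\max(2j+1,4j-16).$$

The next proof follows the induction of [8, Theorem 3.1], with Lemma 3.2 supplying the gain at each step.

**Lemma 3.3.** *Let $G$ be a finite subset of $\{g\in\mathbb C:|g|=\varrho\}$ with no two opposite elements, and let $H=(\mathbb C^2)^m$. For $j\le m$ and $g\in G$, let $B_{j,g}\in\mathbb C[H]$ have exactly four terms, at $(\pm g,0)$ and $(0,\pm g)$ in the $j$-th factor. Suppose that $P_g\in\mathbb C[H]$ are not all zero and*

$$\sum_{g\in G}P_gB_{j,g}=0,\qquad1\le j\le m. \tag{3.3}$$

*Then at least $m+1$ of the $P_g$ are nonzero, and together they have at least $\nu_m$ terms.*

*Proof.* For distinct $g_1,\dots,g_t$ with $t\le m$, no two terms in the expansion of $\det(B_{j,g_l})_{j,l\le t}$ sit at the same element of $H$. So this determinant is nonzero, which proves the first assertion.

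We prove the second by induction, the case $m=0$ being trivial. Write $P_g=\sum_cP_{g,c}[c]$, where $c$ runs over the last factor $\mathbb C^2$. Let $G_c=\{g:P_{g,c}\ne0\}$ and $\mathcal C=\{c:G_c\ne\emptyset\}$. For $c\in\mathcal C$, the family $(P_{g,c})_g$ solves the first $m-1$ equations. Hence it has at least $\nu_{m-1}$ terms, and $|G_c|\ge m$. It remains to check that $\mathcal C$ satisfies the hypothesis of Lemma 3.2.

Fix $c\in\mathcal C$ and one of the at least $2m$ numbers $g\in\pm G_c$. The corresponding contribution to the last equation has last coordinate $c+(g,0)$. It must be cancelled by a contribution from some $c'\in\mathcal C\setminus\{c\}$. So, for some $g'$ with $|g'|=\varrho$,

$$c'=(c_1+g-g',\,c_2)\qquad\text{or}\qquad c'=(c_1+g,\,c_2-g').$$

In the first case $c'$ is in the row of $c$. A given $c'$ serves at most two values of $g$, because $|g|=|g-(c_1'-c_1)|=\varrho$. In the second case $c'$ is linked to $c$, and different $g$ give different columns. This yields at least $2m-2u$ columns. The vectors $(0,g)$ give the bound for rows in the same way. $\square$

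To pass from (3.1) to (3.3), we use two known results.

**(L)** *The zero set of a finite linear combination of characters of $\mathbb Z^2$ is a finite union of cosets of subgroups.* This is Laurent's theorem [11] on subvarieties of tori, applied to a hyperplane.

**(D)** *For every integer $N\ge1$, the sum of $|z|^{-2}$ over those $z\in1+N\mathcal O$ for which $|z|^2$ is a prime number diverges.* This is Dirichlet's density theorem for ray classes [15, Chapter VII, (13.2)], since prime ideals of degree two have density zero.

The sum of $|z|^{-2}$ over the nonzero points of $\mathcal O$ on a line converges. So the elements in (D) can be chosen arbitrarily large and outside any finite union of lines.

**Proposition 3.4.** *If $Y$ is independent and $|Y|=m$, then $k(Y)\ge\nu_{m-1}/2$.*

*Proof.* Let $f\ne0$ be invisible, with atoms $x_1,\dots,x_k$. Choose $n_0\in\Lambda\setminus\{0\}$ with $\hat f(n_0)\ne0$. Let $G\ni n_0$ contain one element of each pair $\pm g\in\Lambda$ with $|g|=|n_0|$. For $z\in\mathcal O$ put

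$$\Theta_j(z)=\sum_{g\in G}\hat f(zg)\,\varphi_{zg}(y_j).$$

*Step 1: the $\Theta_j$ vanish on a congruence class.* By (L), their common zero set is a finite union of cosets. Each coset either belongs to a subgroup of finite index or lies on a line. Choose $N$ such that $N\mathcal O$ is contained in $\Lambda$ and in all these subgroups of finite index. By (D), choose $z\in1+N\mathcal O$ outside the lines, such that $p=|z|^2$ is a prime, unramified in $\mathbb K$ and larger than $|n_0|^2+|a|$.

We claim that the points $n\in\Lambda$ with $|n|=|zn_0|$ are exactly $\pm zg$ and $\pm\overline{zg}$ for $g\in G$, each listed once. Indeed, the prime element $z$ divides $n\bar n$, so it divides $n$ or $\bar n$. It cannot divide both, since $\bar z$ divides neither $z$ nor an element of norm $|n_0|^2$. Moreover, for $g\in\mathcal O$ we have $zg-g\in N\mathcal O\subset\Lambda$, so $zg\in\Lambda$ if and only if $g\in\Lambda$. This proves the claim.

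By (3.1), $4\Theta_j(z)=\Sigma_{|zn_0|}(y_j)=0$ for all $j$. Thus $z$ lies in one of the cosets of finite index, and every $\Theta_j$ vanishes on $z+N\mathcal O=1+N\mathcal O$.

*Step 2: identities in a group algebra.* Associate with $v\in\mathbb C$ the character $w\mapsto e^{i\operatorname{Re}(Nwv)}$ of $\mathcal O$. It is trivial exactly when $v$ lies in a certain lattice $\mathcal T\subset\pi\mathbb K$. Distinct characters are linearly independent, so we may regard the functions

$$P_g(w)=\hat f((1+Nw)g),\qquad B_{j,g}(w)=\varphi_{(1+Nw)g}(y_j)$$

as elements of $\mathbb C[\mathbb C/\mathcal T]$. They satisfy (3.3) by Step 1, and $P_{n_0}\ne0$ because $P_{n_0}(0)=\hat f(n_0)$. The terms of $P_g$ sit at points $gx$, where $x$ belongs to $\tilde X=\{\pm x_i,\pm\bar x_i:1\le i\le k\}$.

Since $\ell_1,i\ell_2\in\mathbb K$, the independence of $Y$ implies that $\pi,y_1,\bar y_1,\dots,y_m,\bar y_m$ are linearly independent over $\mathbb K$. In particular $B_{j,g}$ has exactly four terms, at $\pm gy_j$ and $\pm g\bar y_j$.

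*Step 3: counting.* Let $W\supset\mathcal T$ be the $\mathbb K$-span of $\pi$ and of the $y_j,\bar y_j$ with $j<m$. Some $P_g$ has a term at a point $v_0\notin W$. Otherwise nothing could cancel in the $m$-th equation, because the shifts $\pm gy_m,\pm g\bar y_m$, $g\in G$, are distinct modulo $W$.

Let $H_0$ be the image of $\sum_{j<m}(\mathcal Oy_j+\mathcal O\bar y_j)$ in $\mathbb C/\mathcal T$. By independence, it is isomorphic to $(\mathcal O^2)^{m-1}\subset(\mathbb C^2)^{m-1}$. Keep in each $P_g$ only the terms in $v_0+H_0$, and shift them by $-v_0$. The result is a nonzero solution of the first $m-1$ equations in $\mathbb C[H_0]$. By Lemma 3.3, there are at least $\nu_{m-1}$ pairs $(g,x)\in G\times\tilde X$ with $gx\in v_0+W$.

If $(g,x)$ and $(g',\pm x)$ are two such pairs, then $(g\mp g')x\in W$, while $x\notin W$. Hence $g=\pm g'$. Since $G$ has no opposite elements, the two pairs coincide. So there are at most $|\tilde X|/2=2k$ such pairs. $\square$

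### 3.4 The number of actuators

**Theorem 3.5.** *Let $\Omega$ be a rectangle with $\ell_1^2/\ell_2^2\in\mathbb Q$, let $a$ be constant and let $T>0$. There are $c,C>0$, depending only on $\ell_1/\ell_2$, such that for all $m\ge2$,*

$$c\,m^{-5}\,4^m m!\ \le\ k_m\ \le\ e^{C\log^2m}\,4^m m!.$$

*The upper bound holds for $k(Y)$ for every set $Y$ of $m$ actuators. The lower bound holds for every independent $Y$, and so for almost every $Y$. Consequently*

$$M_0(k)=(1+o(1))\,\frac{\log k}{\log\log k}\qquad\text{as }k\to\infty.$$

*Proof.* The upper bound follows from Proposition 3.1. The lower bound follows from Proposition 3.4, since $\nu_{m-1}\ge4^{m-5}(m-5)!$ for $m\ge5$. Together they give $\log k_m=m\log m+O(m)$, and inverting this relation gives the formula for $M_0(k)$. $\square$

The example in the introduction is Proposition 3.4 with $\nu_9=689\,188\,500$.
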